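\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theor}[defn]{Theorem}
\newtheorem{pro}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{coro}[defn]{Corollary}

\newcommand{\folp}{\textsf{FOLP}}
\newcommand{\folpb}{\textsf{FOLPb}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\jb}{\mathsf{b}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\fn}{\mathit{fn}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Inst}{\mathrm{Inst}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\cell}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}

\title{The computational cost of the explicit Barcan formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
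\maketitle

\begin{abstract}
Fitting and Salvatore added an explicit Barcan formula to the first-order logic of proofs \folp, and proved the resulting logic \folpb\ complete for constant domain models. For three fragments we determine how far completeness can be strengthened to a decision procedure. We use a standard axiomatization of classical logic and the constant specification with one constant for each axiom scheme. For formulas with one individual variable, provability is 2EXPTIME-complete in \folpb\ but EXPTIME-complete in \folp. So the Barcan operator costs a full exponential, and this fragment of \folpb\ is harder than its modal counterpart unless EXPSPACE equals 2EXPTIME. For quantifier-free formulas, provability is undecidable in \folpb\ but coNEXPTIME-complete in \folp. For formulas without individual variables, both logics are EXPTIME-complete.
\end{abstract}

\section{Introduction}

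The logic of proofs \textsf{LP} refines \textsf{S4} by replacing $\Box\varphi$ with assertions $t{:}\varphi$, where the term $t$ names a proof of $\varphi$ \cite{Art}. Its semantics leads to good algorithms. Mkrtychev showed that a single world suffices \cite{Mkr}. For schematic constant specifications, Kuznets placed provability in $\Pi^p_2$ \cite{Kuz}, and Krupski placed provability of assertions $t{:}\varphi$ in NP \cite{Kru}. When each axiom scheme has its own constant, these bounds are exact \cite{Mil,BK}. Since \textsf{S4} is PSPACE-complete, making proofs explicit appears to make reasoning cheaper. Achilleos found an exception, a NEXPTIME-complete logic with several interacting agents \cite{Ach}.

The first-order logic of proofs \folp\ is due to Artemov and Yavorskaya \cite{AY}. Fitting gave it a semantics \cite{Fit}, and Ghari a tableau system \cite{Gha}. Fitting and Salvatore \cite{FS} introduced the constant domain version \folpb. It has an operator $\jb$ which behaves like an $\omega$-rule: if $t$ is evidence for every instance $\varphi(a)$, then $\jb(t)$ is evidence for $\forall x\varphi(x)$. Both logics contain classical predicate logic and so are undecidable. Still, one could hope that on classically easy fragments the Completeness Theorem of \cite{FS} yields algorithms like the propositional ones. We know of no earlier complexity bounds for such fragments.

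We show that the propositional bounds do not carry over, and we find the right ones. For the axiomatization and the constant specification of Section~\ref{language}, which has one constant per scheme, provability is complete for the following classes under polynomial-time reductions.
\begin{center}
\begin{tabular}{l|ll}
 & \folp & \folpb\\ \hline
no individual variables & EXPTIME & EXPTIME\\
one individual variable & EXPTIME & 2EXPTIME\\
no quantifiers & coNEXPTIME & $\Sigma^0_1$
\end{tabular}
\end{center}
The middle row is the main result. The gap in it is unconditional, by the time hierarchy theorem. For comparison, the one-variable fragment of constant domain \textsf{S4}, which is $\textsf{S4}\times\textsf{S5}$, is EXPSPACE-complete \cite{HK}.

The complexity comes from formulas that a term passes through without displaying them. These may contain any number of variables, even when the formula being decided has none. We use their subscripts to store sets of machine configurations. The operator $\jb$ then lets a short term impose exponentially many conditions on these sets.

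Least evidence functions and their analysis by unification go back to \cite{Mkr,Kuz,Kru}, and terms are used as programs in \cite{Mil,BK,Ach}. Leaf-by-leaf constraints on exponentially large trees, which appear in both our lower and our upper bounds, are familiar from structural subtyping \cite{Tiu,Frey}. We also rely on Hindley's converse principal type theorem \cite{Hin}.

\section{Language and Axiom Systems}\label{language}

\begin{defn}[Language]
With $p$ a justification variable, $c$ a justification constant and $X$ a finite set of individual variables, terms and formulas are given by
\begin{align*}
t&::=p\mid c\mid t\cdot t\mid t+t\mid\ !t\mid \gen_x(t)\mid \jb(t),\\
\varphi&::=P(x_1,\dots,x_k)\mid\bot\mid\varphi\to\varphi\mid\forall x\varphi\mid t{:}_X\varphi.
\end{align*}
Other connectives and $\exists$ are abbreviations, $\to$ associates to the right, and empty subscripts are omitted. The notation $Xy$ means $X\cup\{y\}$ with $y\notin X$.

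The free variables of $t{:}_X\varphi$ are the members of $X$. Their free occurrences are those in $X$ and the free ones in $\varphi$. The other free variables of $\varphi$ are \emph{local} in $t{:}_X\varphi$. As usual, $y$ is free for $x$ in any formula where $x$ is not free. If $x\in X$, then $y$ is free for $x$ in $t{:}_X\varphi$ when it is free for $x$ in $\varphi$ and is not local.
\end{defn}

\begin{defn}[Axiom systems]
The rules are modus ponens and generalization. The classical schemes, whose choice is left open in \cite{FS}, are
\begin{center}
\begin{tabular}{ll}
\textbf{K} & $\varphi\to\psi\to\varphi$\\
\textbf{S} & $(\varphi\to\psi\to\theta)\to(\varphi\to\psi)\to\varphi\to\theta$\\
\textbf{DN} & $\neg\neg\varphi\to\varphi$\\
\textbf{UI} & $\forall x\varphi\to\varphi[y/x]$, where $y$ is free for $x$ in $\varphi$\\
\textbf{UD} & $\forall x(\varphi\to\psi)\to\varphi\to\forall x\psi$, where $x$ is not free in $\varphi$.
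\end{tabular}
\end{center}
The justification schemes are those of \cite{FS}.
\begin{center}
\begin{tabular}{ll}
\textbf{A2} & $t{:}_{Xy}\varphi\to t{:}_X\varphi$, where $y$ is not free in $\varphi$\\
\textbf{A3} & $t{:}_X\varphi\to t{:}_{Xy}\varphi$\\
\textbf{B1} & $t{:}_X\varphi\to\varphi$\\
\textbf{B2} & $t{:}_X(\varphi\to\psi)\to s{:}_X\varphi\to(t\cdot s){:}_X\psi$\\
\textbf{B3} & $t{:}_X\varphi\to(t+s){:}_X\varphi$ \ and \ $s{:}_X\varphi\to(t+s){:}_X\varphi$\\
\textbf{B4} & $t{:}_X\varphi\to\ !t{:}_X\,t{:}_X\varphi$\\
\textbf{B5} & $t{:}_X\varphi\to\gen_x(t){:}_X\forall x\varphi$, where $x\notin X$\\
\textbf{Bb} & $\forall y\,t{:}_{Xy}\varphi\to\jb(t){:}_X\forall y\varphi$.
\end{tabular}
\end{center}
Each scheme $Q$ has its own constant $c_Q$. The \emph{constant specification} consists of the formulas $c_Q{:}\varphi$ with $\varphi$ an instance of $Q$, and its members are further axioms. This defines \folpb. Omitting $\jb$ and \textbf{Bb} gives \folp.
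\end{defn}

The constant specification is fixed throughout. A formula is \emph{one-variable} if at most one individual variable occurs in it, and \emph{variable-free} if none does. It is \emph{quantifier-free} if $\forall$ does not occur in it; local variables are allowed.

\section{Semantics}

Let $\D$ be a non-empty set. We call its members \emph{parameters}. A \emph{name} is a parameter or an individual variable.

\begin{defn}[$\D$-formulas and shapes]
An \emph{instantiation} is a map $\sigma$ on names that fixes parameters and sends each variable to itself or to a parameter. It acts on the free occurrences in a formula, and the results $\varphi\sigma$ are the \emph{$\D$-formulas}. Thus in a $\D$-formula $t{:}_X\varphi$, every parameter of $\varphi$ belongs to $X$. We write $\fn(\varphi)$ for the set of parameters and free variables of $\varphi$, and call $\varphi$ \emph{closed} if $\fn(\varphi)\subseteq\D$.

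The \emph{shape} of a $\D$-formula is obtained by erasing the arguments of predicate letters and, in each subformula $t{:}_X\varphi$, replacing $X$ by the set $\fn(\varphi)\setminus X$ of local variables.
\end{defn}

Instantiations preserve shape. So does the substitution for $x$ of a name that is free for $x$, as parameters always are.

Let $\Ax(Q)$ be the set of all $\varphi\sigma$ with $\varphi$ an instance of the scheme $Q$. The following facts are checked by applying $\sigma$ to the scheme or, in the other direction, by replacing parameters with new variables.
\begin{itemize}
\item For \textbf{K}, \textbf{S} and \textbf{B2}, the set $\Ax(Q)$ consists of all $\D$-formulas of the displayed form.
\item $\Ax(\mathbf{UI})$ consists of the $\D$-formulas $\forall x\varphi\to\varphi[v/x]$, where the name $v$ is free for $x$.
\item Every member of $\Ax(\mathbf{B1})$ has the form $t{:}_X\varphi\to\varphi\sigma$, with $\varphi$ a $\D$-formula. If $\varphi$ has no parameters, then $t{:}\varphi\to\varphi\sigma$ is a member for every $\sigma$.
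\end{itemize}
The last item matters most. Variables that are local on the left of \textbf{B1} are free on its right, so one axiom can instantiate arbitrarily many of them.

\begin{defn}[Models]
An \emph{evidence function} assigns to each term $t$ a set $\E(t)$ of $\D$-formulas, subject to these conditions. For \folp, (E6) is omitted.
\begin{itemize}
\item[(E1)] $\Ax(Q)\subseteq\E(c_Q)$.
\item[(E2)] If $\varphi\to\psi\in\E(t)$ and $\varphi\in\E(s)$, then $\psi\in\E(t\cdot s)$.
\item[(E3)] $\E(t)\cup\E(s)\subseteq\E(t+s)$.
\item[(E4)] If $\varphi\in\E(t)$ and $t{:}_X\varphi$ is a closed $\D$-formula, then $t{:}_X\varphi\in\E(!t)$.
\item[(E5)] If $\varphi\in\E(t)$, then $\forall x\varphi\in\E(\gen_x(t))$.
\item[(E6)] If $\varphi[a/x]\in\E(t)$ for all $a\in\D$, then $\forall x\varphi\in\E(\jb(t))$.
\item[(E7)] If $\varphi\in\E(t)$, then $\varphi\sigma\in\E(t)$.
\end{itemize}
A \emph{model} is a classical structure on $\D$ together with an evidence function. A closed $\D$-formula $t{:}_X\varphi$ is true if $\varphi\in\E(t)$ and all closed instances of $\varphi$ are true. The other truth clauses are classical.
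\end{defn}

These are the one-world models of \cite{Fit,FS} that meet our constant specification. We need completeness in the following form.

\begin{pro}[Soundness and completeness]\label{complete}
In either logic, the closed instances of a theorem are true in all models. A non-theorem has a false closed instance in a countable model in which each closed $t{:}_X\psi$ is true exactly when $\psi\in\E(t)$.
\end{pro}

\begin{proof}
Soundness is proved in \cite{Fit} and \cite[Theorem 4.1]{FS}. For the rest, one world of their canonical models is enough; we recall the construction. Let $\D$ be countably infinite. Call a closed $\D$-formula provable if replacing its parameters with distinct new variables gives a theorem. By generalization and \textbf{UI}, closed instances of theorems are provable.

Extend the negated universal closure of the non-theorem to a maximal consistent set $\Gamma$ of closed $\D$-formulas with Henkin witnesses. By \textbf{A2} and \textbf{A3}, whether a closed $t{:}_X\psi$ lies in $\Gamma$ does not depend on $X$. Put $\psi\in\E(t)$ if it does. Conditions (E2)--(E6) follow from \textbf{B2}--\textbf{B5} and \textbf{Bb}, using the witnesses for (E6). Condition (E7) follows from \textbf{A3}, and then (E1) follows from the constant specification. Interpret atoms by $\Gamma$. By induction, using \textbf{B1}, truth coincides with membership in $\Gamma$.
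\end{proof}

\begin{defn}[Least evidence]
A \emph{base} $\B$ is a set of pairs $(t,\varphi)$ that is closed under instantiation of $\varphi$. Define $\E_\B(t)$ by recursion on $t$. It contains the $\varphi$ with $(t,\varphi)\in\B$, whatever (E1)--(E6) require, and nothing else.
\end{defn}

Each of (E1)--(E6) preserves closure under instantiation. So $\E_\B$ also satisfies (E7), and is an evidence function.

\section{Descriptions}

In a least evidence function, application involves an existential quantifier over formulas, $+$ is a disjunction, and $\jb$ is a universal quantifier over the domain. We now turn this observation into a way of compiling conditions on formulas into terms.

Fix distinct justification variables $o,r,p_0,p_1$. Write $\ov{A}$ for $A\to A$. This formula carries $A$ as data and is true whatever $A$ says. A \emph{cell} is a $\D$-formula $o{:}_X\bot$, written $\cell{X}$. We write $\cell{v}$ for $\cell{\{v\}}$, and so on. Our hard formulas will have one of two fixed hypotheses:
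\begin{align*}
H_0&=r{:}\ov{\cell{\emptyset}},\\
H_1&=H_0\wedge\exists x\,p_0{:}_{\{x\}}\ov{\cell{x}}\wedge\exists x\,p_1{:}_{\{x\}}\ov{\cell{x}}\wedge\forall x\bigl(p_0{:}_{\{x\}}\ov{\cell{x}}\vee p_1{:}_{\{x\}}\ov{\cell{x}}\bigr).
\end{align*}
The \emph{standard model} has domain $\{0,1\}$ and the least evidence function $\E^*$ over the base
\[
\{(r,\ov{\cell{\emptyset}}),\ (p_0,\ov{\cell{0}}),\ (p_1,\ov{\cell{1}})\}.
\]
Its predicates are irrelevant. It satisfies $H_1$.

\begin{defn}[Description]
\emph{Descriptions} are conditions on unknowns $U_1,U_2,\dots$ ranging over $\D$-formulas. They are built from the atoms $U=V\to V'$ and $U\in\E(t)$ by conjunction, disjunction, $\exists U$, and a quantifier $\forall^\circ U$ which ranges over the cells $\cell{a}$ with $a\in\D$.

A single $\D$-formula $e$ serves as an assignment. If $e=A\to e'$, its components are $e_1=A$ and $e_{i+1}=e'_i$, and $U_i$ takes the value $e_i$. A quantified unknown is added in front. Atoms that refer to missing components are false.
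\end{defn}

We also use equalities and nested implications in descriptions. Extra existential quantifiers eliminate them at linear cost.

\begin{pro}[Compilation]\label{compile}
From a description $\alpha$ one can compute in polynomial time a term $t_\alpha$ with these properties.
\begin{enumerate}
\item In every model, if $\alpha$ holds of $e$ then $\ov{e}\in\E(t_\alpha)$. When $\alpha$ contains $\forall^\circ$, the model is assumed to satisfy $H_1$.
\item In the standard model, every member of $\E^*(t_\alpha)$ is $\ov{e}$ for some $e$ of which $\alpha$ holds.
\end{enumerate}
The construction introduces $\jb$ only for $\forall^\circ$.
\end{pro}

\begin{proof}
Hindley's theorem \cite{Hin} says that every implicational formula derivable from \textbf{K} and \textbf{S} by modus ponens is the principal type of a combinator built from $K$ and $S$. Read such a combinator as a term $m$ built from $c_{\mathbf K}$ and $c_{\mathbf S}$. On these terms (E1) and (E2) are the rules of type assignment, with $\D$-formulas other than implications as atomic types. So $\E^*(m)$ consists exactly of the substitution instances of the principal type, and $\E(m)$ contains all such instances in any model.

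The following schemes in the letters $e,u,v,g$ are derivable, because each ends in a formula $\ov{A}$. Fix terms having them as principal types.
\begin{align*}
m_1&:\ \ov{(u\to e)\to u}\\
m_2&:\ \ov{e\to v}\ \to\ \ov{(u\to e)\to v}\\
m_3&:\ \ov{e\to u}\ \to\ u\ \to\ \ov{e}\\
m_4&:\ \ov{e\to(u\to v)}\ \to\ \ov{e\to u}\ \to\ \ov{e\to v}\ \to\ \ov{e}\\
m_5&:\ \ov{e}\ \to\ \ov{e}\ \to\ \ov{e}\\
m_6&:\ \ov{u\to e}\ \to\ \ov{e}\\
m_7&:\ g\ \to\ (g\to\ov{u\to e})\ \to\ (g\to\ov{v\to e})\ \to\ \ov{u}\ \to\ \ov{v}\ \to\ \ov{e}
\end{align*}
Put $\pi_1=m_1$ and $\pi_{i+1}=m_2\cdot\pi_i$. Then $\E(\pi_i)$ contains all formulas $\ov{e\to e_i}$, and $\E^*(\pi_i)$ contains no others. With application associating to the left, define $t_\alpha$ by the table.
\begin{center}
\begin{tabular}{l|l}
$U_i\in\E(t)$ & $m_3\cdot\pi_i\cdot t$\\
$U_i=U_j\to U_k$ & $m_4\cdot\pi_i\cdot\pi_j\cdot\pi_k$\\
$\beta$ and $\gamma$ & $m_5\cdot t_\beta\cdot t_\gamma$\\
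$\beta$ or $\gamma$ & $t_\beta+t_\gamma$\\
$\exists U\beta$ & $m_6\cdot t_\beta$\\
$\forall^\circ U\beta$ & $m_7\cdot\jb(t_\beta)\cdot c_{\mathbf{UI}}\cdot c_{\mathbf{UI}}\cdot p_0\cdot p_1$
\end{tabular}
\end{center}
The term for each subdescription is used once, so the size is polynomial. Both claims follow by induction. Only the last case is not read directly from the types or from (E3).

For claim 1, suppose $\beta$ holds of $\cell{a}\to e$ for every $a$, and choose $x$ not occurring in $e$. By (E6), the formula $g=\forall x\,\ov{\cell{x}\to e}$ lies in $\E(\jb(t_\beta))$. By $H_1$ there are $a_0,a_1$ with $\ov{\cell{a_j}}\in\E(p_j)$. Instantiating $g$ at these parameters supplies the remaining arguments of $m_7$.

For claim 2, the last two arguments force $u=\cell{0}$ and $v=\cell{1}$. The first forces $g=\forall x\varphi$ with $\varphi[0/x],\varphi[1/x]\in\E^*(t_\beta)$. The other two give names $v_j$ with $\varphi[v_j/x]=\ov{\cell{j}\to e}$ for $j=0,1$. The subscript of the first cell of $\varphi$ becomes $\{0\}$ under one substitution and $\{1\}$ under the other. So it is $\{x\}$, and $v_j=j$. Hence $\beta$ holds of both $\cell{0}\to e$ and $\cell{1}\to e$.
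\end{proof}

An \emph{array} is a $\D$-formula built from cells by $\to$. The axiom constants give three descriptions that act on arrays.

\begin{defn}[Three descriptions]\
\begin{itemize}
\item $\Inst(A,C)$ says that for some $G$, both $G\to A$ and $G\to C$ lie in $\E(c_{\mathbf{B1}})$.
\item $\Par_t(U)$ says that $G\to U\to G'\in\E(c_{\mathbf{B2}})$ for some $G\in\E(!(c_{\mathbf K}\cdot t))$ and some $G'$.
\item Let $R$ be a list $\rho^1,\dots,\rho^h$ of distinct non-constant $k$-tuples of names, whose cells $\cell{\rho^i_j}$ are available as values of unknowns. $\Col_R(B_1,\dots,B_k)$ says that there is one $G$ such that, for each $j$, a chain of $h$ implications in $\E(c_{\mathbf{UI}})$ leads from $G$ to $\cell{\rho^1_j}\to\dots\to\cell{\rho^h_j}\to B_j$.
\end{itemize}
\end{defn}

\begin{lemma}\label{gadgets}
The following equivalences hold in the standard model. Their right-to-left directions hold in every model.
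\begin{enumerate}
\item If $A$ has no parameters, then $\Inst(A,C)$ iff $C=A\sigma$ for some instantiation $\sigma$.
\item $\Par_t(\cell{X})$ iff $X\subseteq\D$ and some member of $\E(t)$ has all its parameters in $X$.
\item Suppose some $B_j$ is an array. Then $\Col_R(B_1,\dots,B_k)$ iff all the $B_j$ are arrays of one shape and the following holds. For any corresponding cells $\cell{X_1},\dots,\cell{X_k}$ there is a set $Z$ of $k$-tuples, each constant or in $R$, whose projections are $X_1,\dots,X_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The formula $G$ is some $t{:}_X\varphi$, and $A$ and $C$ are instances of $\varphi$. Since $A$ has no parameters, $A=\varphi$. Conversely, take $G=o{:}A$.

2. By (E4), $G$ is $(c_{\mathbf K}\cdot t){:}_Y(\varphi\to\psi)$, where $\psi\in\E^*(t)$ and $Y\subseteq\D$ contains the parameters of $\psi$. The form of \textbf{B2} gives $Y=X$. Conversely, take such a $G$ with $Y=X$ and $\varphi=\bot$.

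3. Substitution preserves shape. So $G=\forall x_1\dots\forall x_hF$ for an array $F$, and the $j$th chain ends in $F\theta_j$, where the map $\theta_j$ moves no names other than $x_1,\dots,x_h$. Call $(\theta_1v,\dots,\theta_kv)$ the column of the name $v$. There are at most $h$ non-constant columns. For $i\le h$, the $i$th cell of $F$ is non-empty and its members have column $\rho^i$. Hence $R$ lists all the non-constant columns. Take for $Z$ the columns of the names in the appropriate cell of $F$.

Conversely, choose new variables $x_1,\dots,x_h$. Form an array $B$ whose cells are the sets $Z$, with $x_i$ standing for $\rho^i$ and $v$ standing for $(v,\dots,v)$. Take $G=\forall x_1\dots\forall x_h(\cell{x_1}\to\dots\to\cell{x_h}\to B)$.
\end{proof}

\section{Using Descriptions for Lower Bounds}

We first restate acceptance by an alternating machine as the existence of a set of words.

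\begin{defn}[Program]
A \emph{mask} is a word in $\{0,1,*\}^N$. A \emph{rule} is a triple of masks with their stars in the same positions. Its instances arise by filling in the stars with bits, in the same way in all three masks. A \emph{program} consists of rules and two star-free masks $w_s,w_r$. A \emph{solution} is a set $f\subseteq\{0,1\}^N$ such that $w_s\in f$, $w_r\notin f$, and for every instance $(w,w',w'')$ of a rule,
\[
w\in f\quad\text{implies}\quad w'\in f\ \text{ or }\ w''\in f.
\]
\end{defn}

EXPTIME and 2EXPTIME are alternating polynomial space and alternating exponential space, respectively \cite{CKS}. Take a machine of either kind and an input of length $n$. We may assume that every computation path halts, that each non-halting configuration has two successors, and that there is just one rejecting halting configuration. Code configurations by words of length $N$, with a fixed number of bits for each tape square, including the state if the head is there. Let $w_s$ and $w_r$ code the initial and the rejecting configuration.

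For each head position and each non-halting content of the three squares around it, let $\mu,\mu',\mu''$ describe these squares before and after the two moves, with stars elsewhere. An existential state contributes the rule $(\mu,\mu',\mu'')$. A universal state contributes $(\mu,\mu',\mu')$ and $(\mu,\mu'',\mu'')$.

The program has a solution iff the machine accepts. If it accepts, the codes of the reachable accepted configurations form a solution. Conversely, induction on the remaining running time shows that a solution contains no reachable rejected configuration.

Number the masks, with repetitions, by all the strings $\kappa\in\{0,1\}^\ell$, where $2^\ell>N$. We can take $\ell=O(\log N)$. We can also arrange that the $i$th letter of mask $\kappa$, whether three numbers form a rule, and the numbers $\kappa_s,\kappa_r$ of $w_s,w_r$ are computable in time polynomial in $n$.

Here is the idea of the encoding. We put into one cell a variable $u_w$ for each $w\in f$. For each position $i$ and bit $c$, an instantiation erases the $u_w$ with $w_i\neq c$. Then $w\in f$ exactly when some variable survives the $N$ erasures selected by $w$. For each mask, an array lists the results for all the words matching it. These arrays speak about the same $f$ because each erasure is applied to all of them at once.

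\begin{theor}[Lower bounds]\label{lower}
Given a term $t$, deciding whether $H_0\to t{:}(\bot\to\bot)$ is provable is EXPTIME-hard, in \folp\ and in \folpb. Deciding whether $H_1\to t{:}(\bot\to\bot)$ is provable in \folpb\ is 2EXPTIME-hard. Both statements hold for terms without $\gen$.
\end{theor}

\begin{proof}
Consider the program above. Let $H$ be $H_0$ in the polynomial space case and $H_1$ in the exponential space case.

\smallskip\noindent\textbf{The description.}
For a bit string $z$, let $W[z]$ be the subformula of $W$ at address $z$, where $0$ selects an antecedent and $1$ a consequent. A condition that mentions $W[z]$ includes its existence. In $W[i,j]$ and $W[i,j,\kappa]$, the number $i\le N$ is written with $\ell$ bits and $j\le2$ with two bits.

The description $\alpha(U)$ asserts that there are $Y,W,O,\Delta,C,A,V$ satisfying (0)--(5) below.
\begin{itemize}
\item[(0)] $U=Y\to W$, $\ov{O}\in\E(r)$, $\Par_{c_{\mathbf K}}(\Delta)$, and the formulas $O\to Y$, $O\to\Delta$, $Y\to C$, $\Delta\to C$ lie in $\E(c_{\mathbf{A3}})$.
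\end{itemize}
If a member of $\Ax(\mathbf{A3})$ has antecedent $\cell{X}$, its consequent is some $\cell{X\cup\{v\}}$, and every $v\notin X$ is possible. So in the standard model, when $U$ has no parameters, (0) forces
\[
O=\cell{\emptyset},\qquad Y=\cell{y},\qquad\Delta=\cell{d},\qquad C=\cell{y,d}
\]
for a variable $y$ and a parameter $d$. Conversely, such values satisfy (0) in any model of $H_0$. We write the other conditions using these values.
\begin{itemize}
\item[(1)] $\Inst(A,\cell{d})$, and $W[0,2,\kappa]=A$ for all $\kappa$.
\item[(2)] For $1\le i\le N$ and $c\in\{0,1\}$, there is $F$ with $\Inst(W[i-1,2],F)$ and $\Col_{(y,d)}(W[i,c],F)$.
\item[(3)] If the $i$th letter of mask $\kappa$ is a bit $c$, then $W[i,2,\kappa]=W[i,c,\kappa]$. If it is a star, then $W[i,2,\kappa]=W[i,0,\kappa]\to W[i,1,\kappa]$.
\item[(4)] $\Inst(\cell{y}\to W[N,2],\ \cell{y}\to V)$.
\item[(5)] $V[\kappa_s]=\cell{y,d}$, $V[\kappa_r]=\cell{y}$, and $\Col_R(V[\kappa],V[\kappa'],V[\kappa''])$ for each rule $(\kappa,\kappa',\kappa'')$, where $R$ is the list $(d,d,y),\ (d,y,d),\ (y,d,y),\ (y,y,d)$.
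\end{itemize}
Let $\beta$ say that $\Par_{t_\alpha}(O)$ for some $O$ with $\ov{O}\in\E(r)$. The reduction outputs $t=t_\beta$.

\smallskip\noindent\textbf{Size.}
In the polynomial space case we write out all the conjunctions. This gives a description of polynomial size without $\forall^\circ$.

In the exponential space case, the long conjunctions in (1), (2), (3) and (5) fall into a fixed number of families. Each says that a fixed description holds of the subformulas at every tuple of addresses accepted by a certain Boolean circuit. A tuple has at most three addresses, of lengths depending only on the family, and the circuit is constructible in polynomial time.

Say that $U$ \emph{has bit} $c$ if $\ov{U}\in\E(p_c)$. To express a family, use one quantifier $\forall^\circ$ for each input of the circuit, followed by a disjunction. The first disjunct gives the gates existentially quantified values, whose bits obey the truth tables and make the output $0$. The second follows the addresses through $W$ or $V$ and asserts the fixed description. One step from $F$ to $F'$ along $U$ is expressed by
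\[
\exists F_0\exists F_1\Bigl(F=F_0\to F_1\ \text{ and }\ \bigvee_{c=0,1}(U\text{ has bit }c\text{ and }F'=F_c)\Bigr).
\]
The result has polynomial size. In the standard model it is equivalent to the family. In any model of $H_1$ it follows from the family: choose one bit for each $\cell{a}$, and note that cells with either bit are available for the gates.

\smallskip\noindent\textbf{From a solution to provability.}
Let $f$ be a solution, and take any model of $H$. Choose a parameter $d$, and distinct variables $y$ and $u_w$ for $w\in f$. For a word $z$ of length at most $N$, put
\[
X_z=\{y\}\cup\{u_w\mid w\in f\text{ and }w\text{ extends }z\}.
\]
Let $A=\cell{X_\varepsilon}$, where $\varepsilon$ is the empty word, and define $W$ by recursion on $i$. The array $W[i,2,\kappa]$ is given by (1) and (3). Its cells are the $\cell{X_z}$, one for each $z$ matching the first $i$ letters of mask $\kappa$. The array $W[i,c,\kappa]$ is obtained from $W[i-1,2,\kappa]$ by putting $\cell{X_{zc}}$ in place of the cell for $z$. Unused addresses are filled with $\bot$.

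We apply Lemma~\ref{gadgets} from right to left. For (1), send every variable to $d$. For (2), send to $d$ exactly the $u_w$ with $w_i\ne c$. The cell of $F$ for $z$ is then $\cell{X_{zc}}$ or $\cell{X_{zc}\cup\{d\}}$. Since $y\in X_{zc}$, the condition $\Col_{(y,d)}$ holds.

For (4), send every $u_w$ to $d$. The cell of $V[\kappa]$ for $w$ is then $\cell{y,d}$ if $w\in f$, and $\cell{y}$ otherwise. For (5), given corresponding cells $\cell{X_1},\cell{X_2},\cell{X_3}$, let $Z$ consist of $(y,y,y)$ and the members of $R$ in $X_1\times X_2\times X_3$. It has the required projections because $f$ obeys the rule.

Thus $\alpha$ holds of $e=(\cell{y}\to W)\to\bot$, which has no parameters. By Proposition~\ref{compile}, $\ov{e}\in\E(t_\alpha)$. So $\Par_{t_\alpha}(\cell{\emptyset})$ holds, and hence $\beta$ holds. By the same proposition $\ov{\bot}\in\E(t)$, and so $t{:}\ov{\bot}$ is true. By completeness, $H\to t{:}\ov{\bot}$ is provable.

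\smallskip\noindent\textbf{From provability to a solution.}
If $H\to t{:}\ov{\bot}$ is provable, then $\beta$ holds in the standard model. By Lemma~\ref{gadgets}, $\E^*(t_\alpha)$ has a member without parameters. So (0)--(5) hold with $Y$ and $W$ free of parameters. By (1), $A$ is a cell $\cell{X}$, where $X$ is a set of variables.

Suppose $W[i-1,2]$ is an array. Condition (2) gives an instantiation $\sigma_{i,c}$ and shows that $W[i,c]$ is an array of the same shape. A variable $u\ne y$ lies in one of its cells iff $u$ lies in the corresponding cell of $W[i-1,2]$ and $\sigma_{i,c}(u)=u$. Note that $\sigma_{i,c}$ does not depend on $\kappa$.

By induction, using (3), each $W[i,2,\kappa]$ is therefore an array with one cell for each word $z$ matching the first $i$ letters of mask $\kappa$. The address of this cell consists of the bits of $z$ at the stars. Apart from $y$, it contains exactly those members of $X$ that are fixed by $\sigma_{1,z_1},\dots,\sigma_{i,z_i}$.

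Condition (4) gives $\sigma$ with $V=W[N,2]\sigma$ and $\sigma(y)=y$. Put
\[
f=\{w\mid\text{some }u\in X\text{ with }\sigma(u)=d\text{ is fixed by }\sigma_{1,w_1},\dots,\sigma_{N,w_N}\}.
\]
For every $\kappa$, the cell of $V[\kappa]$ for $w$ contains $d$ iff $w\in f$. So (5) gives $w_s\in f$ and $w_r\notin f$. Finally, a tuple that is constant or in $R$, and begins with $d$, has $d$ in another place. Hence $f$ obeys every rule.
\end{proof}

\section{Constraints on Formulas}

For the upper bounds we must reconstruct the formulas that a term leaves undisplayed. In \textsf{LP} this is unification. Here unification finds only their shapes, and the names remain to be filled in.

\begin{defn}[System]
Let $\D$ be finite, and fix finitely many \emph{named} variables. A \emph{system} has unknown $\D$-formulas $A,B,\dots$, terms $s,\dots$, finite sets of names $X,Y,\dots$, and instantiations $\sigma,\dots$. It is a list of constraints of the following kinds, where $x$ is a named variable and each $v$ is a named variable or a parameter.
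\begin{itemize}
\item[(C1)] $A=\bot$, $A=P(v_1,\dots,v_k)$, $A=B\to C$, $A=\forall xB$, $A=s{:}_XB$, and $s=f(s_1,\dots,s_k)$ for a term constructor $f$.
\item[(C2)] $B=A\sigma$, and $B=A[v/x]$ with $v$ free for $x$ in $A$.
\item[(C3)] $v\notin\fn(A)$, $X=\emptyset$, $X=Y\cup\{v\}$, and $X\subseteq\D$.
\end{itemize}
The size of a system includes the size of $\D$.
\end{defn}

\begin{pro}[Solving systems]\label{solve}
Solvability of a system of size $m$ is decidable in time $2^{m^{O(1)}}$.
\end{pro}

\begin{proof}
\textbf{Shapes.}
Read (C1) as equations between shapes, with a new unknown $L$ for the set of local variables in each $A=s{:}_XB$. Read (C2) as $A=B$, and ignore (C3). Any solution satisfies these equations, so we reject if they have no unifier. Otherwise take a most general unifier, replace its remaining formula unknowns by $\bot$, and replace its remaining term unknowns by a fixed term.

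Each formula unknown $A$ now has a tree $T_A$ of depth at most $m$. Its justification nodes are labelled by terms and by unknown sets of variables $L_1,\dots,L_m$. A \emph{slot} is a set unknown, or a pair $(A,w)$ where $w$ is the address of an argument place or a subscript in $T_A$. There are $2^{O(m)}$ slots.

Fix values of the $L_i$ and of the instantiations. A \emph{filling} puts a name in each argument slot and a finite set of names in each set slot. Say that a node $\forall x$ \emph{binds} $x$, and that a justification node labelled $L$ \emph{binds} the members of $L$ within its body. A filling is \emph{correct} if it satisfies the following conditions.
\begin{itemize}
\item[(F1)] At a justification node with label $L$ and subscript $X$, we have $X\cap L=\emptyset$. A name in a slot of the body belongs to $X$ unless it is bound at that slot by this node or a lower one.
\item[(F2)] Slots identified by a constraint (C1) have equal contents, and prescribed arguments have their prescribed values.
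\item[(F3)] For a constraint $B=A\theta$ in (C2), the content of $(B,w)$ is obtained from that of $(A,w)$ by applying $\theta$ to the names not bound at $w$. If $\theta=[v/x]$, and $v$ is bound at $w$ while $x$ is not, then $x$ is absent from $(A,w)$.
\item[(F4)] The set constraints in (C3) hold. For a constraint $v\notin\fn(A)$, the name $v$ is absent from the slots of $A$ at which it is not bound.
\end{itemize}
Under (F1), the filled trees are $\D$-formulas. By induction, an occurrence in them is free iff it is not bound in the sense just defined. So (F3) describes the required substitutions. It also excludes capture, when combined with the condition $X\cap L=\emptyset$ in $B$. Thus a correct filling gives a solution.

Conversely, in a solution each $T_A$ is an initial part of the value of $A$. Give the $L_i$ their actual values and copy the contents of the slots. This filling is correct.

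\smallskip\noindent\textbf{Names.}
The \emph{profile} of a variable records which $L_i$ contain it and, for each unknown $\sigma$, whether $\sigma$ fixes it or to which parameter it is sent. There are $2^{m^{O(1)}}$ possible profiles. Provide one new variable with each profile. In a correct filling, replace every unnamed variable by the new variable with the same profile.

This map preserves and reflects being bound at a slot. It commutes with the substitutions in (F3), and it sends no other name to a named variable or a parameter. Hence it preserves correctness. We may therefore try all assignments of profiles to the named variables. In each trial, the $L_i$, the instantiations, and a universe of $2^{m^{O(1)}}$ names are fixed.

\smallskip\noindent\textbf{Sets.}
Consider the conditions that mention only set slots. They amount to exponentially many facts $u\in X$ and implications
\[
u\in X\ \Longrightarrow\ u_1\in X_1\text{ or }\dots\text{ or }u_k\in X_k\qquad(k\ge0).
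\]
For example, an equation $Y=\theta(X)$ says that each member of $X$ has its image in $Y$, and each member of $Y$ has a preimage in $X$. Start with full sets and repeatedly delete the premise of a violated implication. This computes the greatest solution of the implications. Abandon the trial if it violates one of the facts.

The only conditions linking argument slots to set slots come from (F1), and they remain true when sets grow. So we may use the greatest solution. What remains are unary and binary constraints on argument slots.

\smallskip\noindent\textbf{Arguments.}
Group the argument slots by their address $w$. Each group has at most $m$ members. A binary constraint links $(A,w)$ to $(B,w)$, by (F3), or links $(A,iw)$ to $(B,w)$ for a single step $i$, by (F2). Make the group $w$ the parent of the groups $iw$. The groups then form a forest, and each constraint lies within a group or along an edge.

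A group has $2^{m^{O(1)}}$ assignments. Working upward from the leaves, compute those assignments that extend to all descendants. This decides the remaining constraints within the stated time.
\end{proof}

\section{Upper Bounds}

\begin{defn}[Refutation]
Let $\nu$ assign truth values to the closed $\D$-instances of the subformulas of $\varphi$. Its base $\B_\nu$ consists of the pairs $(t,\psi\sigma)$ such that $\nu$ makes some $t{:}_X\psi$ true. We call $\nu$ a \emph{refutation} of $\varphi$ if it respects $\bot$, $\to$ and $\forall$, makes an instance of $\varphi$ false, and satisfies:
\begin{itemize}
\item[(R1)] if $t{:}_X\psi$ is true, so is every closed instance of $\psi$;
\item[(R2)] if $t{:}_X\psi$ is false, then $\psi\notin\E_{\B_\nu}(t)$.
\end{itemize}
\end{defn}

\begin{lemma}\label{refute}
A formula is unprovable iff it has a refutation, and the domain can be taken countable.
\end{lemma}

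\begin{proof}
Truth in the model of Proposition~\ref{complete} gives a refutation, since $\E_{\B_\nu}(t)\subseteq\E(t)$. Conversely, interpret atoms by $\nu$ and use $\E_{\B_\nu}$ as evidence. By induction, truth agrees with $\nu$.
\end{proof}

Membership in $\E_\B(t)$ is witnessed by a \emph{derivation}: a tree, following the structure of $t$, whose nodes are justified by the base or by (E1)--(E6). Its \emph{outline} retains the tree, the term and clause at each node, the individual variables displayed in the clauses and axiom schemes, and the formulas at the root and at the base leaves.

Over a finite domain, completing an outline to a derivation is a system of size polynomial in the sizes of the outline and the domain. Only (E1) needs comment. We express $B\in\Ax(Q)$ by $B=A\sigma$, by $a\notin\fn(A)$ for all $a\in\D$, and by a fixed number of constraints saying that $A$ is an instance of $Q$. A side condition $y\notin X$ is expressed as $y\notin\fn(s{:}_XC)$.

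Permuting the variables that do not occur in the input formula preserves derivations. So for an input of length $n$ and outlines with at most $M$ nodes, the named variables can be taken from a fixed list of length $n+2M$.

\begin{lemma}[Small domains without $\jb$]\label{small}
In \folp, an unprovable formula of length $n$ that is one-variable or quantifier-free has a refutation with $|\D|\le n$. Over such a domain, (R2) can be tested in time $2^{n^{O(1)}}$.
\end{lemma}

\begin{proof}
Restrict a refutation to a non-empty set containing the parameters of the false instance and a witness for each false universal subformula. In a one-variable formula these subformulas are closed, so $n$ parameters suffice. Without (E6), shrinking the domain and the base can only shrink the least evidence function. Hence the restriction is a refutation.

There are $2^{n^{O(1)}}$ closed instances and base pairs, and a derivation has at most $n$ nodes. So there are $2^{n^{O(1)}}$ outlines to test by Proposition~\ref{solve}.
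\end{proof}

In \folpb\ this argument fails, because removing an element may create evidence through (E6). We enlarge the domain instead.

\begin{lemma}[Surjections]\label{surj}
If a surjection $h:\D\to\D'$ maps the base $\B$ into the base $\B'$, then it maps $\E_\B(t)$ into $\E_{\B'}(t)$ for every $t$.
\end{lemma}

\begin{proof}
By induction on $t$. Applying $h$ preserves each of the steps (E1)--(E5). For (E6), we have $h(\varphi[a/x])=(h\varphi)[ha/x]$, and $ha$ ranges over all of $\D'$.
\end{proof}

\begin{theor}[At most one variable]\label{main}
Provability of one-variable formulas is 2EXPTIME-complete in \folpb\ and EXPTIME-complete in \folp. Provability of variable-free formulas is EXPTIME-complete in both.
\end{theor}

\begin{proof}
Hardness is Theorem~\ref{lower}. Let $\varphi$ have length $n$ and no variable other than $x$. For \folp, a domain of size at most $n$ gives at most $n^2$ closed instances of subformulas. Try all assignments and use Lemma~\ref{small}.

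For \folpb, let $\nu$ be a refutation over a countable $\D$. The \emph{type} of $a\in\D$ is the set of subformulas $\psi$ for which $\psi[a/x]$ is true. Let $T$ be the set of types that occur. Put $\D_T=T\times\omega$, giving $(\tau,i)$ the type $\tau$. Pull $\nu$ back along a type-preserving surjection $\D_T\to\D$. The resulting assignment $\nu_T$ depends only on $T$, and by Lemma~\ref{surj} it is a refutation.

So we try all of the at most $2^{2^n}$ candidates $T$. That $\nu_T$ is well defined and meets the conditions other than (R2) can be read directly from $T$. For (R2), we claim that over $\D_T$ the premise of (E6) is equivalent to a finite one:
\[
\text{for each }\tau\in T\text{ there is }a_\tau\notin\fn(\psi)\text{ of type }\tau\text{ with }\psi[a_\tau/z]\in\E_{\B_{\nu_T}}(t).
\]
Here $\forall z\psi$ is the conclusion. The premise of (E6) implies this, since each type has infinitely many elements. Conversely, let $a$ have type $\tau$. The finite map that fixes the parameters of $\psi$ and sends $a_\tau$ to $a$ extends to a type-preserving surjection of $\D_T$ onto itself. That surjection preserves the base. By Lemma~\ref{surj}, $\psi[a/z]\in\E_{\B_{\nu_T}}(t)$.

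Use the finite premise in derivations, and record the $a_\tau$ in their outlines. A derivation then has at most $M=n|T|^n$ nodes, and its outline mentions at most $2M$ parameters. After a type-preserving permutation, these lie in $T\times\{0,\dots,2M\}$. Identifying all the unmentioned parameters with one further parameter preserves every step. Thus there are $2^{M^{O(1)}}$ outlines, and each gives a system of size $M^{O(1)}$ over a finite domain.

By Proposition~\ref{solve}, (R2) is decided in time $2^{M^{O(1)}}$. Since $|T|\le2^n$, the total time is doubly exponential. If $\varphi$ is variable-free, all elements have the same type. There are then at most $2^n$ candidates, and $M=n$, so the time is exponential.
\end{proof}

\begin{coro}
There is no polynomial-time reduction of one-variable \folpb\ to one-variable \folp. There is none to one-variable constant domain \textsf{S4} unless EXPSPACE equals 2EXPTIME.
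\end{coro}

\begin{proof}
Combine Theorem~\ref{main} with the time hierarchy theorem and with the EXPSPACE upper bound of \cite{HK}.
\end{proof}

\section{The Case of Quantifier-Free Formulas}

A true assertion $t{:}_X\varphi$ quantifies its local variables universally. In \folp\ a false one need not provide a counterexample, because the evidence may simply be missing. With $\jb$ we can force the evidence to be present whenever there is no counterexample.

\begin{theor}[No quantifiers]
Provability of quantifier-free formulas is coNEXPTIME-complete in \folp\ and $\Sigma^0_1$-complete in \folpb.
\end{theor}

\begin{proof}
By Lemmas~\ref{refute} and~\ref{small}, a refutation in \folp\ can be guessed and checked in exponential time. For hardness, recall that classical satisfiability of sentences $\exists\vec x\,\forall\vec y\,\theta$, with $\theta$ quantifier-free and without equality or function symbols, is NEXPTIME-complete \cite{Lew}. Such a sentence is satisfiable iff $\neg p{:}_{\{\vec x\}}\theta$ is unprovable. Indeed, a model of an instance of $p{:}_{\{\vec x\}}\theta$ satisfies the sentence. Conversely, a classical model of the sentence can be given \emph{full evidence}, in which every $\E(t)$ contains all $\D$-formulas.

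The theorems of \folpb\ are recursively enumerable. Unsatisfiability of classical sentences $\forall x_1\forall x_2\forall x_3\exists y\,\neg\theta$, with $\theta$ as above, is $\Sigma^0_1$-complete; this is Sur\'anyi's reduction class \cite{BGG}. Put $X=\{x_1,x_2,x_3\}$ and
\[
\chi=r{:}\bigl((\theta\to p{:}_{Xy}\theta)\wedge\neg(c_{\mathbf{UI}}\cdot\jb(p)){:}_X\theta\bigr).
\]
This formula is closed and quantifier-free. We show that $\neg\chi$ is provable iff the sentence is unsatisfiable.

From $\chi$, axiom \textbf{B1} gives both conjuncts. Generalizing the first gives $\forall y\theta\to\forall y\,p{:}_{Xy}\theta$. By \textbf{Bb} we get $\forall y\theta\to\jb(p){:}_X\forall y\theta$. By the constant specification, \textbf{A3} and \textbf{B2}, we get $\forall y\theta\to(c_{\mathbf{UI}}\cdot\jb(p)){:}_X\theta$. The second conjunct now gives $\neg\forall y\theta$, and generalization gives the sentence. So if the sentence is unsatisfiable, $\neg\chi$ is provable.

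If the sentence has a model, give that model full evidence. There $\chi$ is equivalent to the universal closure of $(\theta\to\theta)\wedge\neg\forall y\theta$, which is true. By soundness, $\neg\chi$ is unprovable.
\end{proof}

\section{Future Work}

Theorem~\ref{lower} uses the fact that a constant identifies its axiom scheme. The first $\Pi^p_2$ lower bounds for \textsf{LP} made the same assumption, and Achilleos later removed it \cite{Ach}. We do not know whether it can be removed here. In particular, we have not proved the 2EXPTIME lower bound for the specification in which every constant justifies every axiom.

Our decision procedure for one-variable \folpb\ works with infinite domains, while Lemma~\ref{small} gives domains of linear size for \folp. We leave open whether every unprovable one-variable formula of \folpb\ has a countermodel with a finite domain.

\begin{thebibliography}{99}
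\bibitem{Ach} A. Achilleos. NEXP-completeness and universal hardness results for justification logic. arXiv:1503.00362, 2015.
\bibitem{Art} S. Artemov. Explicit provability and constructive semantics. \emph{Bulletin of Symbolic Logic} 7:1--36, 2001.
\bibitem{AY} S. Artemov and T. Yavorskaya (Sidon). First-order logic of proofs. Technical Report TR-2011005, CUNY Ph.D. Program in Computer Science, 2011.
\bibitem{BGG} E. B\"orger, E. Gr\"adel and Y. Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{BK} S. Buss and R. Kuznets. Lower complexity bounds in justification logic. \emph{Annals of Pure and Applied Logic} 163, 2012.
\bibitem{CKS} A. Chandra, D. Kozen and L. Stockmeyer. Alternation. \emph{Journal of the ACM} 28:114--133, 1981.
\bibitem{Fit} M. Fitting. Possible world semantics for first-order logic of proofs. \emph{Annals of Pure and Applied Logic} 165:225--240, 2014.
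\bibitem{FS} M. Fitting and F. Salvatore. First-order justification logic with constant domain semantics. arXiv:1808.09875, 2018.
\bibitem{Frey} A. Frey. Satisfying subtype inequalities in polynomial space. \emph{Theoretical Computer Science} 277, 2002.
\bibitem{Gha} M. Ghari. Tableaux for first order logic of proofs. arXiv:1604.07021, 2016.
\bibitem{HK} P. Hertling and G. Krommes. EXPSPACE-completeness of the logics $\mathrm{K4}\times\mathrm{S5}$ and $\mathrm{S4}\times\mathrm{S5}$ and the logic of subset spaces, Parts 1 and 2. arXiv:1908.03501 and arXiv:1908.03509, 2019.
\bibitem{Hin} J. R. Hindley. The principal type-scheme of an object in combinatory logic. \emph{Transactions of the American Mathematical Society} 146:29--60, 1969.
\bibitem{Kru} N. Krupski. On the complexity of the reflected logic of proofs. \emph{Theoretical Computer Science} 357, 2006.
\bibitem{Kuz} R. Kuznets. On the complexity of explicit modal logics. In \emph{Computer Science Logic}, LNCS 1862, 371--383, 2000.
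\bibitem{Lew} H. Lewis. Complexity results for classes of quantificational formulas. \emph{Journal of Computer and System Sciences} 21:317--353, 1980.
\bibitem{Mil} R. Milnikel. Derivability in certain subsystems of the Logic of Proofs is $\Pi^p_2$-complete. \emph{Annals of Pure and Applied Logic} 145, 2007.
\bibitem{Mkr} A. Mkrtychev. Models for the logic of proofs. In \emph{Logical Foundations of Computer Science}, LNCS 1234, 266--275, 1997.
\bibitem{Tiu} J. Tiuryn. Subtype inequalities. In \emph{Proceedings of LICS}, 1992.
\end{thebibliography}

\end{document}
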